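\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{The matrix Chernoff--Hoeffding bound under a one-sided product-moment condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be $[0,1]$-valued random variables such that
$\E\left[\prod_{i\in S}X_i\right]\leq\prod_{i\in S}\gamma_i$ for every set of indices $S$.
This condition is known to imply the Chernoff--Hoeffding bound for the upper tail of their sum.
Does it also imply the matrix bound of Ahlswede and Winter?
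Let $A_1,\ldots,A_n$ be positive semidefinite $d\times d$ matrices of norm at most $1$ with
$\sum_i\gamma_iA_i\preceq\mu I$, and let $0<\eps\leq 1$.
We prove that the largest eigenvalue of $\sum_iX_iA_i$ exceeds $(1+\eps)\mu$ with probability at most
\[ \exp\left(C\min\left\{d,\;\ln(ed)\ln^2(e/\eps)\right\}-c\,\eps^2\mu\right), \]
where $c,C>0$ are absolute constants.
We also prove that a loss with respect to the independent case is unavoidable.
For large $d$ and $\eps\leq d^{-9d}$ the deviation can occur with probability one although
$\eps^2\mu$ is of order $d$. Hence the best dimensional factor that is valid for all $\eps\leq1$
is $e^{\Theta(d)}$, whereas for independent variables it is $d$.
The lower bound rests on a result on random subspaces that meet exponentially small sets.
We end with applications to Laplacians of dependent random graphs.
\end{abstract}

\section{Prologue, earlier work and main results}

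\subsection{Product moments}

This paper asks how much of the matrix version of Hoeffding's inequality \cite{Hoeffding} survives
when independence is replaced by upper estimates on product moments.
We start from the scalar case, in which nothing is lost.
We write $[n]=\{1,\ldots,n\}$, and $c,C$ denote positive absolute constants whose values may
change from one occurrence to the next.

\begin{thm}[Panconesi \& Srinivasan, $1997$; Impagliazzo \& Kabanets, $2010$]\label{IK}
Let $X_1,\ldots,X_n$ be Bernoulli $0/1$ random variables and let $\gamma\in(0,1)$.
If $\E\left[\prod_{i\in S}X_i\right]\leq\gamma^{|S|}$ for all $S\subseteq[n]$, then for $\gamma<q<1$,
\[ \Prob\left[\sum_{i=1}^nX_i\geq qn\right]\leq e^{-nD(q\|\gamma)}, \]
where $D(q\|\gamma)=q\ln\frac q\gamma+(1-q)\ln\frac{1-q}{1-\gamma}$.
\end{thm}

Proofs are in \cite{IK,PS}. Product moments are also the basis of the tail bounds of
Schmidt et al. \cite{SSS}, Linial and Luria \cite{LL} and Saks et al. \cite{SSV}.
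Pelekis and Ramon \cite{PR}, whose paper is our point of departure, use them to treat
several kinds of weak dependence at once. We work with the condition
\begin{equation}\label{cond}
\E\left[\prod_{i\in S}X_i\right]\leq\prod_{i\in S}\gamma_i,\quad\text{for all } S\subseteq[n],
\end{equation}
where $0\leq X_i\leq 1$ and $0<\gamma_i\leq1$.
In combinatorics, a random set whose indicators satisfy (\ref{cond}) is called \emph{spread}.
The usual exponential moment argument shows that (\ref{cond}) controls sums with non-negative weights.
If $t_i\in[0,1]$, $\sum_i\gamma_it_i\leq\mu$ and $0<\eps\leq1$, then
\begin{equation}\label{scalar}
\Prob\left[\sum_{i=1}^nt_iX_i\geq(1+\eps)\mu\right]\leq e^{-\eps^2\mu/3}.
\end{equation}
The condition gives no information on lower tails, since it is preserved when the $X_i$ are decreased.

\subsection{Sums of matrices}

Now let the weights be matrices. For $\mu>0$, a \emph{$(d,\mu)$-system} consists of
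$[0,1]$-valued random variables $X_i$ and numbers $\gamma_i\in(0,1]$ that satisfy (\ref{cond}),
together with deterministic Hermitian $d\times d$ matrices $A_i$ such that
\[ 0\preceq A_i\preceq I\quad\text{and}\quad\sum_{i=1}^n\gamma_iA_i\preceq\mu I. \]
Here $\preceq$ is the positive semidefinite order and $n$ is arbitrary. The quantity of interest is
\[ \Lambda=\lambda_{\max}\left(\sum_{i=1}^nX_iA_i\right). \]
For independent variables there is the following result (see \cite{AW} and \cite{Tropp}, Section $5$).

\begin{thm}[Ahlswede \& Winter, $2002$; Tropp, $2012$]\label{AW}
If the variables of a $(d,\mu)$-system are \emph{independent} and $0<\eps\leq1$, then
\[ \Prob\left[\Lambda\geq(1+\eps)\mu\right]\leq d\,e^{-\eps^2\mu/3}. \]
\end{thm}

Thus $\mu$ of order $\eps^{-2}\ln d$ suffices for accuracy $\eps$.
Versions for dependent variables are known for expander walks \cite{Garg},
strongly Rayleigh measures \cite{KS} and $\ell_\infty$-independent measures \cite{KKS};
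see also \cite{AK}. These use structure that (\ref{cond}) does not provide.

Under (\ref{cond}) alone, the estimate $\E[\Lambda]\leq C(\mu+\ln d)$ can be deduced from the
independent case by comparison. One may use the theorem of Park and Pham on selector processes \cite{PP}.
One may also use the recent work of Li \cite{Li} and of Fang and Wang \cite{FW}, which shows that a
random thinning of a spread set is stochastically dominated by a product measure.
To reach accuracy $\eps$ by thinning, however, one keeps only about an $\eps$-fraction of the variables,
and this calls for $\mu$ of order $\eps^{-3}\ln d$.
Our first result restores the power $\eps^{-2}$, up to a logarithmic factor.

\begin{thm}\label{upper}
For a positive integer $d$ and $0<\eps\leq1$, set
\[ L(d,\eps)=\min\left\{d,\;\ln(ed)\ln^2(e/\eps)\right\}. \]
Then every $(d,\mu)$-system satisfies
\[ \Prob\left[\Lambda\geq(1+\eps)\mu\right]\leq\exp\left(C\,L(d,\eps)-c\,\eps^2\mu\right). \]
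\end{thm}

The proof is in Section \ref{secupper}. It makes no comparison with independent variables.
Ordinary chaining is not available either, because the difference of two weight vectors has entries
of both signs, and (\ref{scalar}) does not apply to it. Instead we build the weights $u^*A_iu$ of a top
eigenvector $u$ out of \emph{non-negative} increments, each of which has a short description.

\subsection{The dimensional factor}

One might expect that $L(d,\eps)$ can be replaced by $\ln(ed)$, as in Theorem \ref{AW}.
Our second result shows that it cannot.

\begin{thm}\label{lower}
Let $q\geq C$ and $r\geq1$ be integers and let $0<\eps\leq q^{-9q}$.
There is a $(q^r,\mu)$-system such that
\[ \eps^2\mu\geq c\,qr\quad\text{and}\quad\Prob\left[\Lambda\geq(1+\eps)\mu\right]=1. \]
In this system the $X_i$ are Bernoulli $0/1$ variables, $\gamma_i=\frac12$ for all $i$,
and the $A_i$ are real orthogonal projections.
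\end{thm}

Take $r=1$ and $d=q$. By (\ref{scalar}), the deviation has probability at most $e^{-cd}$ in each
fixed direction, and yet it always occurs in some direction.
So if an inequality of the form $\Prob[\Lambda\geq(1+\eps)\mu]\leq f(d)e^{-c'\eps^2\mu}$ holds for all
systems and all $\eps\leq1$, then $f(d)\geq e^{cc'd}$ for large $d$.
By Theorem \ref{upper}, such an inequality does hold with $f(d)=e^{Cd}$.

The two theorems can be summarised as follows. Let $\mu^*(d,\eps)$ be the supremum of those $\mu$
for which some $(d,\mu)$-system has $\Prob[\Lambda\geq(1+\eps)\mu]\geq\frac12$.
If only independent variables were allowed, we would have $\eps^2\mu^*\leq3\ln(2d)$.

\begin{thm}\label{threshold}
Let $d\geq C$ and $0<\eps\leq1/C$, and set $k=\ln(1/\eps)$. Then
\[ c\min\left\{d,\;\frac{k}{\ln^2k}\,\ln d\right\}\;\leq\;\eps^2\mu^*(d,\eps)\;\leq\;
C\min\left\{d,\;k^2\ln d\right\}. \]
In particular, $\mu^*(d,\eps)$ is of order $d/\eps^2$ when $\eps\leq d^{-9d}$.
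\end{thm}

In other words, the price of dependence is a power of $\ln(1/\eps)$, until the bound reaches $d$.
We do not determine this power. Theorem \ref{threshold} places it between $1-o(1)$ and $2$.

\begin{remark}
The loss is caused by the one-sidedness of (\ref{cond}).
Suppose that $\gamma_i=\frac12$ and that (\ref{cond}) holds for the variables $1-X_i$ as well.
By the Cauchy--Schwarz inequality, the vector $(X_i-\frac12)_i$ is then subgaussian in all directions.
Talagrand's comparison theorem \cite{Talagrand} and the bound for Gaussian matrix series \cite{Tropp}
give $\E[\Lambda]\leq\mu+C\sqrt{\mu\ln(2d)}$.
In the systems of Theorem \ref{lower}, the number $\frac12$ is only an upper bound on $\E[X_i]$.
\end{remark}

\subsection{Random subspaces}

The main ingredient of Theorem \ref{lower} is geometric.
Let $\Sigma_w$ denote a sum of $w$ independent uniform vectors from $\{-1,1\}^d$.

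\begin{thm}\label{subspace}
There is an absolute constant $C_0$ with the following property.
For every $d$ and every power of two $m\geq C_0$ there is a random linear subspace
$V\subseteq\mathbb{R}^d$, of dimension at most $C_0m$, such that
\[ \Prob\left[V\cap B=\emptyset\right]\leq m^{-2} \]
for every set $B\subseteq\mathbb{R}^d$ with $\Prob\left[\Sigma_{m^6}\in B\right]\geq e^{-m}$.
\end{thm}

Questions of this kind come from the vector-in-subspace problem of communication complexity,
which suggested our construction. Raz \cite{Raz} and Klartag and Regev \cite{KR} study how
accurately a random subspace samples a subset of the sphere. We ask only for a single point,
and in return we can treat sets of probability $e^{-cd}$ with a subspace of dimension $d/2$.
The subspace has to meet $B$ exactly, so concentration of measure does not suffice.
We prove Theorem \ref{subspace} in Section \ref{secsub}, and
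Theorems \ref{lower} and \ref{threshold} in Section \ref{seclower}.
Section \ref{secapp} contains applications to random graphs.

\section{Non-negative increments - Proof of Theorem \ref{upper}}\label{secupper}

Fix a $(d,\mu)$-system. We may assume that every $A_i$ is non-zero.
Until Subsection \ref{secend} we also assume that $X=(X_1,\ldots,X_n)$ takes values in $\{0,1\}^n$.
Fix $\eta\in(0,1]$ and set, in this section,
\[ k=\ln(e/\eta)\quad\text{and}\quad\delta_j=2^{-j}. \]
For each $x\in\{0,1\}^n$ fix a unit top eigenvector $u=u(x)$ of $\sum_ix_iA_i$, and set $t_i=u^*A_iu$.
Then $0\leq t_i\leq 1$ and $\sum_i\gamma_it_i\leq\mu$. When $X=x$ we have $\Lambda=\sum_ix_it_i$.

\subsection{Guesses and descriptions}

We first turn a sequence of guesses for a number into an increasing approximation of it.
Given non-negative reals $y_0,y_1,\ldots$, set $z_{-1}=0$.
Call the level $j\geq0$ \emph{active} if $z_{j-1}\leq\delta_j/\eta$, and define
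\[ z_j=\begin{cases}
z_{j-1}+\min\left\{8\delta_j,\;(y_j-2\delta_j-z_{j-1})_+\right\}&\text{if $j$ is active},\\
z_{j-1}&\text{otherwise}.\end{cases} \]
Once a level is inactive, so are all later levels.
Let $z=\lim_jz_j$ and $\Delta_j=z_j^2-z_{j-1}^2$.
Thus $\Delta_j\geq0$ depends only on $y_0,\ldots,y_j$, and $\sum_j\Delta_j=z^2$. Finally, set
\[ \lambda_j=\frac{\eta}{600}\left(\frac1{\delta_j}+\frac1{k\delta_j^2}\right). \]

\begin{lemma}\label{digits}
We have $\lambda_j\Delta_j\leq1$ for all $j$, and $\sum_j\lambda_j\Delta_j^2\leq C\eta z^2$.
Furthermore, let $y\in[0,1]$, call the level $j$ \emph{wrong} if $|y_j-y|>2\delta_j$,
and set $r=289\,\eta^{-2}\sum_{j\text{ wrong}}\delta_j^2$. Then
\[ z^2\leq y^2+r\quad\text{and}\quad y^2\leq(1+80\eta)z^2+r. \]
\end{lemma}

\begin{proof}
Clearly $z\leq16$ and $\Delta_j\leq\min\{z^2,16\delta_jz\}$. If $j$ is active, then
\begin{equation}\label{active}
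z\leq z_{j-1}+16\delta_j\leq17\delta_j/\eta,
\end{equation}
and otherwise $\Delta_j=0$. Hence $\Delta_j\leq\min\{256\delta_j,\,272\delta_j^2/\eta\}$,
which gives $\lambda_j\Delta_j\leq1$.

Next, $\sum_j\Delta_j^2/\delta_j\leq512z^2$.
In the sum $\sum_j\Delta_j^2/\delta_j^2$, the levels with $\delta_j\geq z$ contribute at most $\frac43z^2$.
By (\ref{active}) there are at most $Ck$ other active levels, and each contributes at most $256z^2$.
This proves the second claim.

For the last claim we show that $y-4\delta_j\leq z_j\leq y$ whenever the levels $0,\ldots,j$ are all
active and not wrong. This is true for $j=-1$, where $\delta_{-1}=2$.
In the induction step we have $y-4\delta_j\leq y_j-2\delta_j\leq y\leq z_{j-1}+8\delta_j$.
Therefore $z_j=\max\{z_{j-1},y_j-2\delta_j\}$, which lies in the required interval.

Suppose that some active level is wrong, and let $j$ be the first one.
Then $y\leq z_{j-1}+8\delta_j\leq9\delta_j/\eta$. Together with (\ref{active}) this gives $y^2,z^2\leq r$.
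Suppose now that no active level is wrong. Then $z\leq y$, with equality if all levels are active.
If instead $j$ is the first inactive level, then $z=z_{j-1}>\delta_j/\eta$ and so
$y\leq z+8\delta_j\leq(1+8\eta)z$.
\end{proof}

We will apply the lemma to $y=\sqrt{t_i}$, for all $i$ simultaneously.
The guesses are supplied by a \emph{description scheme}, which consists of the following.
\begin{itemize}
\item For each $j\geq0$, a finite set of words $\Omega_j$ and weights $\pi_j(\omega)\geq0$
of total mass at most $1$. Each word $\omega\in\Omega_j$ determines a set $F(\omega)\subseteq[n]$
and non-negative guesses $y_{l,i}$, for $l\leq j$ and $i\in[n]$.
\item For each $x\in\{0,1\}^n$, a random sequence of words $\omega_j\in\Omega_j$ in which
later words repeat the guesses of earlier ones, and \emph{costs} $I_j(x,\omega)\geq0$ such that
\begin{equation}\label{cost}
\Prob\left[\omega_j=\omega\mid x\right]\leq e^{I_j(x,\omega)}\,\pi_j(\omega)
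\prod_{i\in F(\omega)}\frac{x_i}{\gamma_i},\quad\text{for all }\omega\in\Omega_j.
\end{equation}
\end{itemize}
Let $W_j=\{i:|y_{j,i}-\sqrt{t_i}|>2\delta_j\}$. The \emph{total cost} and the \emph{total error} are
\[ \mathcal{I}=\sum_{j}\min\{\delta_j,k\delta_j^2\}\big(I_j(x,\omega_j)+|F(\omega_j)|\big),\qquad
\mathcal{E}=\frac{1}{\eta^{2}}\sum_j\delta_j^2\sum_{i\in W_j}(\gamma_i+x_i). \]

\begin{lemma}\label{chain}
Run a description scheme on $x=X$ and let $s\geq0$. With probability at least $1-e^{-s}$,
\[ \Lambda\leq(1+C\eta)\mu+C\mathcal{E}+\frac C\eta\left(\mathcal{I}+s+1\right). \]
\end{lemma}

\begin{proof}
Let $F\subseteq[n]$ and $\theta_i\in[0,1]$ be deterministic.
We have $e^{\theta_iX_i}\leq e$ for $i\in F$, and $e^{\theta_iX_i}\leq1+(\theta_i+\theta_i^2)X_i$ for
$i\notin F$. Expanding the product and applying (\ref{cond}) to each term, we get
\begin{equation}\label{moment}
\E\left[e^{\sum_i\theta_iX_i}\prod_{i\in F}\frac{X_i}{\gamma_i}\right]\leq
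\exp\left(|F|+\sum_i\gamma_i(\theta_i+\theta_i^2)\right).
\end{equation}
Let $z^{(i)}$ and $\Delta_{j,i}$ be obtained from the guesses $y_{0,i},y_{1,i},\ldots$ as above, and set
\[ G_j=\lambda_j\sum_i(X_i-\gamma_i)\Delta_{j,i}-\lambda_j^2\sum_i\gamma_i\Delta_{j,i}^2
-I_j(X,\omega_j)-|F(\omega_j)|. \]
The numbers $\theta_i=\lambda_j\Delta_{j,i}$ lie in $[0,1]$ and are determined by $\omega_j$.
Summing over the values of $\omega_j$ and using (\ref{cost}) and then (\ref{moment}), we obtain
$\E[e^{G_j}]\leq\sum_\omega\pi_j(\omega)\leq1$.
Hence, with probability at least $1-e^{-s}$, we have $G_j\leq s+j+1$ for all $j\geq0$.

Divide these inequalities by $\lambda_j$ and add them.
Since $1/\lambda_j\leq\frac{600}\eta\min\{\delta_j,k\delta_j^2\}$, Lemma \ref{digits} yields
\[ \sum_iX_i\big(z^{(i)}\big)^2\leq(1+C\eta)\sum_i\gamma_i\big(z^{(i)}\big)^2+\frac C\eta(\mathcal{I}+s+1). \]
The same lemma gives $\sum_i\gamma_i(z^{(i)})^2\leq\mu+289\mathcal{E}$ and
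$\Lambda\leq(1+80\eta)\sum_iX_i(z^{(i)})^2+289\mathcal{E}$. The result follows.
\end{proof}

\subsection{Two description schemes}

The two terms in the definition of $L(d,\eps)$ come from two different schemes.

\begin{lemma}\label{net}
There is a description scheme for which always $\mathcal{E}=0$ and $\mathcal{I}\leq Cd$.
\end{lemma}

\begin{proof}
The unit sphere of $\mathbb{C}^d$ has a $\delta_j$-net with at most $(3/\delta_j)^{2d}$ points.
Let $v_j$ be a point of this net that is nearest to $u$. Set $\omega_j=(v_0,\ldots,v_j)$,
$F(\omega_j)=\emptyset$ and $y_{j,i}=\|A_i^{1/2}v_j\|$.
Since $\sqrt{t_i}=\|A_i^{1/2}u\|$, no guess is wrong.
With $\pi_j$ uniform, (\ref{cost}) holds for $I_j=Cd(j+1)^2$, and $\sum_j\delta_jI_j\leq Cd$.
\end{proof}

The second scheme records the mistakes of a learning algorithm.
This idea is used by Aaronson \cite{Aaronson} to simulate quantum messages classically, and the update
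rule is the matrix exponentiated gradient of Tsuda et al. \cite{TRW}.
Approximation at many scales also appears in work on restricted isometries, for instance \cite{HR}.
Our task is to choose the mistakes so that naming them brings in no factor
$\ln n$ and no second factor $\ln d$.

\begin{lemma}\label{learn}
There is a description scheme for which always
$\mathcal{E}\leq C\eta(\mu+\ln d)$ and $\mathcal{I}\leq Ck^2\ln(ed)$.
\end{lemma}

\begin{proof}
Set $\zeta=\eta^3/10$ and fix $x$.
The algorithm maintains a Hermitian matrix $H$, initially $0$, and a set $F$, initially empty.
It passes through the levels $j=0,1,\ldots$ in turn. At level $j$ write $\delta=\delta_j$ and compute,
from the current $H$,
\[ \rho=\frac{e^H}{\tr e^H},\qquad a_i=\tr(\rho A_i)>0,\qquad v_i=\min\left\{1,\frac{a_i}{16\delta^2}\right\}. \]
Call $i$ \emph{small} if $a_i\leq16\delta^2$, and set
\[ B=\frac1\mu\sum_{i\text{ small}}\gamma_iv_iA_i,\qquad N=|F|+\sum_i\gamma_iv_i^2. \]
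Notice that $0\preceq B\preceq I$. All these quantities depend only on $H$, $F$ and $j$.
The next ones depend on $x$ as well.
Let $h_i=\max\{1,t_i/\delta^2\}$ if $i$ is small and $h_i=1$ otherwise, and set
\[ W=\left\{i:|\sqrt{a_i}-\sqrt{t_i}|>2\delta\right\},\qquad M=\sum_{i\in W}(\gamma_i+x_i)h_i. \]
At each step the algorithm makes the first of the following moves that applies.
\begin{itemize}
\item[(a)] If $\tr(\rho B)>2u^*Bu+2\delta^2$, replace $H$ by $H-B$ and write the symbol $\ominus$.
\item[(b)] If $M>\zeta N$, draw $i\in W$ with probability $(\gamma_i+x_i)h_i/M$.
Let $\sigma$ be the sign of $t_i-a_i$ and let $\theta=\ln(1+\sigma\delta/\sqrt{a_i})$.
Replace $H$ by $H+\theta A_i$, add $i$ to $F$ if $x_i=1$, and write the symbol $(i,\sigma,x_i)$.
\item[(c)] Set $y_{j,i}=\sqrt{a_i}$ for all $i$, write the symbol $\#$ and go to the next level.
\end{itemize}
In (b), if $\sigma=-1$ then $\sqrt{a_i}>2\delta$, so $\theta$ is well defined.
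Let $\omega_j$ be the word written up to the end of level $j$, and let $F(\omega_j)$ be the set $F$
at that moment. The symbols determine $H$, $F$ and the guesses without further reference to $x$.

\emph{The potential.}
The quantity $\Phi(H)=\ln\tr e^H-u^*Hu$ is non-negative and starts at $\ln d$.
If $0\preceq A\preceq I$ and $\theta$ is real, then $e^{\theta A}\preceq I+(e^\theta-1)A$.
The Golden--Thompson inequality, $\tr e^{H+H'}\leq\tr(e^He^{H'})$, therefore gives
\[ \Phi(H)-\Phi(H+\theta A)\geq\theta\,u^*Au-(e^\theta-1)\tr(\rho A). \]
Call the decrease of $\Phi$ in a move its \emph{gain}, and denote it by $g$.
In move (a) we get $g\geq\frac12\tr(\rho B)-u^*Bu\geq\delta^2$.
In move (b) the number $b=\sqrt{a_i}+\sigma\delta$ lies between $\sqrt{a_i}$ and $\sqrt{t_i}$,
so $\theta t_i\geq\theta b^2$. Also $\theta\geq1-e^{-\theta}=\sigma\delta/b$. Hence
\begin{equation}\label{gain}
g\geq\theta t_i-\sigma\delta\sqrt{a_i}\geq\sigma\delta b-\sigma\delta\sqrt{a_i}=\delta^2.
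\end{equation}
In particular, every level ends after a bounded number of moves.
If $D_j$ is the sum of the gains at level $j$, then
\begin{equation}\label{budget}
\sum_jD_j\leq\ln d,\qquad|F(\omega_j)|\leq\sum_{l\leq j}\frac{D_l}{\delta_l^2},\qquad
\sum_j\delta_j^2\sum_{l\leq j}\frac{D_l}{\delta_l^2}\leq\frac43\ln d.
\end{equation}
We also need that, in move (b),
\begin{equation}\label{pay}
\ln\left(h_i/v_i^2\right)\leq Cg/\delta^2.
\end{equation}
If $i$ is not small, the left hand side is zero.
If $i$ is small and $\sigma=-1$, then $h_i\leq16$ and $v_i\geq\frac14$.
Let $i$ be small and $\sigma=1$. Then $h_i=t_i/\delta^2$, $\theta\geq\ln\frac54\geq\frac15$
and $v_i^{-2}\leq256e^{4\theta}$. Consequently
\[ \ln(h_i/v_i^2)\leq\ln256+h_i+4\theta\leq\ln256+9\theta h_i. \]
By (\ref{gain}) we have $\theta t_i\leq g+4\delta^2\leq5g$, and (\ref{pay}) follows.

\emph{The cost.}
Given the symbols written so far, assign weights to the possible next symbols as follows.
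Each of $\ominus$ and $\#$ has weight $\frac16$.
The symbol $(i,\sigma,0)$ has weight $\gamma_iv_i^2/(6N)$.
The symbol $(i,\sigma,1)$ has weight $q_iv_i^2/(6N)$, where $q_i=1$ if $i$ is already in $F$ and
$q_i=\gamma_i$ otherwise. These weights do not depend on $x$ and they sum to at most $1$.
Let $\Omega_j$ be the set of words that can occur as $\omega_j$ for some $x$, and let $\pi_j(\omega)$
be the product of the weights along $\omega$. No word of $\Omega_j$ is a prefix of another,
so $\pi_j$ has total mass at most $1$.

Consider the ratio of the true probability of a symbol to its weight. In moves (a) and (c) it equals $6$.
In move (b) we have $M>\zeta N$. So the ratio is at most $6h_i/(\zeta v_i^2)$ if $x_i=0$,
and at most $12h_i/(\zeta v_i^2q_i)$ if $x_i=1$.
The factors $1/q_i$ multiply to $\prod_{i\in F(\omega_j)}x_i/\gamma_i$.
In view of (\ref{pay}) and $g\geq\delta^2$, inequality (\ref{cost}) holds with
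\[ I_j=2(j+1)+Ck\sum_{l\leq j}D_l/\delta_l^2. \]
Now (\ref{budget}) gives $\mathcal{I}\leq Ck^2\ln(ed)$.

\emph{The error.}
Consider the end of level $j$, when $W=W_j$ and neither (a) nor (b) applies. Set
\[ T_j=\sum_i\gamma_i\min\{1,t_i/\delta^2\}^2,\qquad N'=\sum_{i\text{ small}}\gamma_iv_i^2,
\qquad\tau_i=\frac{t_i}{16\delta^2}. \]
An index that is not small either belongs to $W$ or has $t_i>4\delta^2$. Hence
$N\leq|F|+N'+M+T_j$. Since $\tr(\rho B)=16\delta^2N'/\mu$ and (a) does not apply,
\[ N'\leq\frac\mu8+\sum_{i\text{ small}}2\gamma_iv_i\tau_i. \]
For small $i\in W$ we have $2v_i\tau_i\leq h_i/8$. For small $i\notin W$ we have $t_i\leq36\delta^2$, and so
\[ 2v_i\tau_i\leq\tfrac12v_i^2+2\tau_i^2\leq\tfrac12v_i^2+11\min\{1,t_i/\delta^2\}^2. \]
It follows that $N'\leq\mu+M+22T_j$, and therefore $N\leq|F|+\mu+2M+23T_j$.
Since (b) does not apply, $M\leq\zeta N$. As $\zeta\leq\frac1{10}$, we conclude that
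\[ \sum_{i\in W_j}(\gamma_i+x_i)\leq M\leq2\zeta\big(|F(\omega_j)|+\mu+23T_j\big). \]
Finally, $\sum_j\min\{\delta_j^2,t^2/\delta_j^2\}\leq3t$ for every $t\geq0$, whence
$\sum_j\delta_j^2T_j\leq3\mu$. With (\ref{budget}) this gives
$\mathcal{E}\leq C\zeta\eta^{-2}(\mu+\ln d)\leq C\eta(\mu+\ln d)$.
\end{proof}

\subsection{End of the proof}\label{secend}

\begin{proof}[Proof of Theorem \ref{upper}]
Set $L=L(d,\eta)\geq1$. Apply Lemma \ref{chain} to the scheme of Lemma \ref{net} or of
Lemma \ref{learn}, according to which term gives the minimum in $L$.
We obtain an absolute constant $C_1\geq1$ such that the function
\[ \phi(x)=\frac{\eta}{C_1}\left(\lambda_{\max}\Big(\sum_ix_iA_i\Big)-\mu-C_1\eta\mu\right)-L \]
satisfies $\Prob[\phi(X)>s]\leq e^{-s}$ for all $s\geq0$.
Hence $\E[e^{\phi(X)/2}]\leq2$ when $X$ is $\{0,1\}^n$-valued.

For general $X$ we round at random, as in \cite{IK,PR}.
Given $X$, let $Y_1,\ldots,Y_n$ be independent Bernoulli variables with means $X_1,\ldots,X_n$.
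Then $Y$ has the same product moments as $X$, and so satisfies (\ref{cond}).
Since $e^{\phi/2}$ is convex, Jensen's inequality gives $\E[e^{\phi(X)/2}]\leq\E[e^{\phi(Y)/2}]\leq2$.
Now choose $\eta=\eps/(2C_1)$. By Markov's inequality,
\[ \Prob\left[\Lambda\geq(1+\eps)\mu\right]\leq2\exp\left(\frac L2-\frac{\eps^2\mu}{8C_1^2}\right). \]
The result follows because $1\leq L\leq C\,L(d,\eps)$.
\end{proof}

\section{Random subspaces - Proof of Theorem \ref{subspace}}\label{secsub}

We construct $V$ in stages. Each stage replaces $B$ by its sum with a random subspace, and thereby
raises the lower bound on its probability from $e^{-m}$ to $e^{-m/2}$.
We first show that conditioning on a sum has a limited effect on a small fraction of its terms.

\begin{lemma}\label{hyper}
Let $1\leq J\leq W$ be integers and let $\Sigma_J$ be the sum of the first $J$ terms of $\Sigma_W$.
If $B,B'\subseteq\mathbb{R}^d$ and $\beta=\Prob[\Sigma_W\in B]>0$, then
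\[ \Prob\left[\Sigma_J\in B'\mid\Sigma_W\in B\right]\leq\beta^{-J/W}\,\Prob\left[\Sigma_J\in B'\right]^{1/2}. \]
\end{lemma}

\begin{proof}
We use Bonami's inequality \cite{Bonami}: for $q\geq2$, a real function $f$ of independent uniform signs
satisfies $\|f\|_q^2\leq\sum_S(q-1)^{|S|}\hat f(S)^2$.

Arrange the signs in a $d\times W$ array, and let $h$ be the indicator of $\Sigma_J\in B'$.
It is symmetric in the first $J$ signs of each row and does not depend on the other signs.
So $h=\sum_\kappa c_\kappa e_\kappa^J$, where $\kappa$ runs over $\{0,\ldots,J\}^d$ and $e^J_\kappa$ is the
product, over the rows $l$, of the elementary symmetric polynomial of degree $\kappa_l$ in the
first $J$ signs of row $l$. These functions are orthogonal and
$\|e_\kappa^J\|_2^2=\prod_l\binom J{\kappa_l}$.

The function $f=\E[h\mid\Sigma_W]$ is the average of $h$ over independent permutations within the rows.
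Thus, writing $|\kappa|=\sum_l\kappa_l$,
\[ f=\sum_\kappa c_\kappa r_\kappa e_\kappa^W,\quad\text{where}\quad
r_\kappa=\prod_l\binom J{\kappa_l}\Big/\binom W{\kappa_l}\leq(J/W)^{|\kappa|}. \]
For $q=1+W/J$, Bonami's inequality gives
\[ \|f\|_q^2\leq\sum_\kappa(W/J)^{|\kappa|}\,r_\kappa\,c_\kappa^2\,\|e_\kappa^J\|_2^2\leq\|h\|_2^2. \]
By H\"older's inequality, $\Prob[\Sigma_J\in B',\,\Sigma_W\in B]\leq\|f\|_q\,\beta^{1-1/q}$.
It remains to notice that $1/q\leq J/W$.
\end{proof}

The next lemma carries out one stage. Its first half is a version of the counting argument of
Alweiss et al. \cite{ALWZ} and Frankston et al. \cite{FKNP}.
Fix an integer $K\geq2(4e^{11})^{64}$.

\begin{lemma}\label{stage}
Let $m,\ell,w$ be positive integers such that $64$ divides $m$ and $m\leq\ell\leq2m$.
Suppose that $\Prob[\Sigma_{\ell w}\in B]\geq e^{-m}$, and let $V$ be the span of $Km$ independent
copies of $\Sigma_w$. With probability at least $1-2e^{-10m}$, the subspace $V$ is such that,
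for some integer $j\in[m/64,m/32]$,
\[ \Prob\left[\Sigma_{jw}\in B+V\right]\geq e^{-m/2}. \]
In the last probability $V$ is held fixed.
\end{lemma}

\begin{proof}
Set $j_0=m/64$. Let $g_1,\ldots,g_{\ell+Km}$ be independent copies of $\Sigma_w$, the last $Km$ of
which span $V$. Let $\mathcal{R}$ be the family of $\ell$-subsets of $[\ell+Km]$ that contain $[j_0]$.
Call $R\in\mathcal{R}$ \emph{good} if $\sum_{i\in R}g_i\in B$.
Call it \emph{isolated} if it is good and $|R\cap R'|>2j_0$ for every good $R'$.

For a fixed $R$, a union bound over the $j_0$-subsets of $R\setminus[j_0]$ shows that
the fraction of sets $R'\in\mathcal{R}$ with $|R\cap R'|>2j_0$ is at most
\[ 2^{2m}(2/K)^{j_0}\leq e^{-11m}. \]
Any two isolated sets have more than $2j_0$ common elements.
So, in every outcome, the fraction of isolated sets is at most $e^{-11m}$.
By symmetry, $[\ell]$ is isolated with probability at most $e^{-11m}$.

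Let $\Prob^*$ denote probability conditional on $[\ell]$ being good.
Under $\Prob^*$, the subspace $V$ keeps its distribution and is independent of $g_1,\ldots,g_\ell$,
and $[\ell]$ is isolated with probability at most $e^{-10m}$.
If $[\ell]$ is not isolated, there is a good $R'$ such that $T=R'\cap[\ell]$ satisfies
\begin{equation}\label{frag}
[j_0]\subseteq T\subseteq[\ell],\qquad|T|\leq2j_0,\qquad\sum_{i\in T}g_i\in B+V.
\end{equation}
By Markov's inequality, with probability at least $1-2e^{-10m}$ the subspace $V$ is such that
(\ref{frag}) holds for some $T$ with conditional $\Prob^*$-probability at least $\frac12$.

Fix such a $V$. There are at most $\sum_{i\leq j_0}\binom{2m}i\leq(128e)^{m/64}$ candidates for $T$,
so one of them satisfies (\ref{frag}) with probability at least $\frac12(128e)^{-m/64}$.
Let $j$ be its cardinality. Under $\Prob^*$ the vectors $g_1,\ldots,g_\ell$ are exchangeable.
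Lemma \ref{hyper}, with $J/W=j/\ell\leq1/32$, therefore yields
\[ \Prob\left[\Sigma_{jw}\in B+V\right]\geq\tfrac14(128e)^{-m/32}e^{-m/16}\geq\tfrac14e^{-m/4}\geq e^{-m/2}.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{subspace}]
Let $m$ be a sufficiently large power of two. Set $m_s=2^{-s}m$ and $w_s=m_s^5$, and let $s_*$ be the
first $s$ for which $m_s<\frac14\ln m$.
For $s<s_*$, let $V_s$ be spanned by $Km_s$ copies of $\Sigma_{w_s}$.
Let $V_{s_*}$ be spanned by $m$ copies of $\Sigma_{w_{s_*}}$. All copies are independent.
The subspace $V=V_0+\cdots+V_{s_*}$ has dimension at most $(2K+1)m$.

Given $B$, set $B_0=B$ and $B_{s+1}=B_s+V_s$. Say that stage $s$ is \emph{reached} if
\[ \Prob\left[\Sigma_{\ell w_s}\in B_s\right]\geq e^{-m_s},\quad\text{for some integer }\ell\in[m_s,2m_s]. \]
Stage $0$ is reached by assumption. Suppose that stage $s<s_*$ is reached, and apply Lemma \ref{stage}
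conditionally on $V_0,\ldots,V_{s-1}$. The integer $j$ that it provides satisfies
$jw_s=32j\,w_{s+1}$ and $32j\in[m_{s+1},2m_{s+1}]$.
So stage $s+1$ is reached, except with probability $2e^{-10m_s}$.
These exceptional probabilities add up to at most $4m^{-5/2}$.

Suppose that stage $s_*$ is reached. The vectors that span $V_{s_*}$ contain at least $\sqrt m$ disjoint groups of
size $\ell$, and the sum of each group lies in $B_{s_*}$ with probability at least $m^{-1/4}$.
Hence $V_{s_*}$ meets $B_{s_*}$, except with probability $\exp(-m^{1/4})$. In that case $V$ meets $B$.
Finally, $4m^{-5/2}+\exp(-m^{1/4})\leq m^{-2}$ for large $m$.
\end{proof}

\section{The dimensional factor - Proofs of Theorems \ref{lower} and \ref{threshold}}\label{seclower}

The idea is to choose a random vector $u$, to discard the matrices that annihilate $u$,
and to oversample the other matrices slightly.
Discarding has no effect in the direction of $u$.
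It does lower the product moments, and with suitable matrices it lowers them enough to hide
the oversampling. The following lemma provides such matrices.

\begin{lemma}\label{list}
Let $d\geq C$. There are integers $m\geq\max\{cd,128\}$ and $M\leq d^{9d}$, orthogonal projections
$P_1,\ldots,P_M$ on $\mathbb{R}^d$, a set $Q_0\subseteq[M]$ with $|Q_0|\leq M/4$,
and a random unit vector $u$, with the following properties.
\begin{itemize}
\item[(i)] $\sum_lP_l=\alpha MI$, for some $\alpha\geq\frac12$.
\item[(ii)] For every $Q\subseteq[M]\setminus Q_0$,
\[ \psi(Q):=\Prob\left[P_lu\neq0\text{ for all }l\in Q\right]\leq\exp\left(-\frac{m|Q|}{2M}\right). \]
\end{itemize}
\end{lemma}

\begin{proof}
Let $m$ be the largest power of two with $C_0m\leq d/2$. Let $U$ be the support of $\Sigma=\Sigma_{m^6}$,
so that $|U|\leq d^{6d}$. Call $B\subseteq U$ \emph{large} if $\Prob[\Sigma\in B]\geq e^{-m}$.
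Take $m^4|U|$ independent copies of the subspace from Theorem \ref{subspace}.
By Hoeffding's inequality, a given large set is missed by more than a fraction $2/m^2$ of them with
probability at most $e^{-2|U|}$. There are at most $2^{|U|}$ large sets.
Hence there is an outcome in which every large set is missed by at most a fraction $2/m^2$ of the subspaces.

Replace each subspace by its $2^dd!$ images under the signed permutations of the coordinates,
counted with multiplicity. The distribution of $\Sigma$ is invariant under these maps,
so the new list $V_1,\ldots,V_M$ has the same property. Moreover $M\leq d^{9d}$.
Let $P_l$ be the projection onto $V_l^\perp$.
The matrix $\sum_lP_l$ commutes with all signed permutations, so it is a multiple of $I$.
Its trace is at least $Md/2$, which proves (i).

Let $u=\Sigma/\|\Sigma\|$, conditioned on the event $\Sigma\neq0$, which has probability at least $\frac12$.
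If $|Q|>2M/m^2$, then the set $U\setminus\bigcup_{l\in Q}V_l$ is missed by too many subspaces to be large. Thus
\begin{equation}\label{bigQ}
\psi(Q)\leq2e^{-m}\leq e^{-m/2},\quad\text{whenever }|Q|>2M/m^2.
\end{equation}
Call $Q\subseteq[M]$ \emph{bad} if it violates the inequality in (ii).
By (\ref{bigQ}), a bad set has at most $2M/m^2$ elements. It also satisfies $1-\psi(Q)\leq m|Q|/(2M)$.
Let $Q_0$ be the union of a maximal family of disjoint bad sets. Then (ii) holds by maximality.

Suppose that $|Q_0|>2M/m^2$. Then some of these bad sets have a union $Q$ with $2M/m^2<|Q|\leq4M/m^2$.
The union bound gives $1-\psi(Q)\leq2/m$, contrary to (\ref{bigQ}).
Hence $|Q_0|\leq2M/m^2\leq M/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We begin with $r=1$. Apply Lemma \ref{list} with $d=q$, so that $\eps\leq1/M$.
Let $b$ be the largest even integer with $b\leq m/(32M\eps^2)$. Then
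\[ b\geq\frac m{64M\eps^2}\geq\frac1\eps, \]
and so $a=\lceil\eps b\rceil$ satisfies $a\leq2\eps b\leq b/2$.
The index set consists of $M$ blocks of size $b$, and $A_i=P_l$ for all $i$ in block $l$.
With $\gamma_i=\frac12$ we have $\sum_i\gamma_iA_i=\mu I$, where $\mu=\alpha Mb/2$.
In particular, $\eps^2\mu\geq m/256\geq cq$.

Given $u$, choose independently in each block $l$ a uniformly random subset of cardinality
\[ \begin{cases}b/2&\text{if }l\in Q_0,\\
0&\text{if }l\notin Q_0\text{ and }P_lu=0,\\
b/2+a&\text{if }l\notin Q_0\text{ and }P_lu\neq0.\end{cases} \]
Let $X_i$ be the indicator that $i$ is chosen.

We check (\ref{cond}). A uniform subset of cardinality $b/2$ contains $s$ given indices with probability
at most $2^{-s}$. For cardinality $b/2+a$ this probability is zero if $s>b/2+a$, and otherwise equals
\[ \prod_{j=0}^{s-1}\frac{b/2+a-j}{b-j}=2^{-s}\prod_{j=0}^{s-1}\left(1+\frac{2a-j}{b-j}\right)
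\leq2^{-s}e^{4a^2/b}\leq2^{-s}e^{m/(2M)}. \]
Here we used that each factor is at most $1+2a/b$, and is at most $1$ when $j\geq2a$.
Given a set of indices $S$, let $Q$ be the set of blocks outside $Q_0$ that meet $S$.
By Lemma \ref{list}(ii),
\[ \E\left[\prod_{i\in S}X_i\right]\leq2^{-|S|}\,\psi(Q)\,e^{m|Q|/(2M)}\leq2^{-|S|}. \]

Now set $t_l=u^*P_lu\in[0,1]$. We have $\sum_lt_l=\alpha M$, and $t_l=0$ for every block from which
nothing is chosen. Therefore, in every outcome,
\[ \Lambda\geq\frac b2\sum_lt_l+a\sum_{l\notin Q_0}t_l\geq\mu+\eps b\left(\alpha M-\frac M4\right)\geq(1+\eps)\mu. \]

For general $r$, take $r$ independent copies of these variables. Let the matrices of the $s$-th copy act
on the $s$-th factor of $(\mathbb{R}^q)^{\otimes r}$, and as the identity on the other factors.
This is a $(q^r,r\mu)$-system, and its largest eigenvalue is the sum of those of the $r$ copies.
\end{proof}

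\begin{proof}[Proof of Theorem \ref{threshold}]
The upper bound is immediate from Theorem \ref{upper}. For the lower bound set
\[ q=\min\left\{d,\left\lfloor\frac k{9\ln k}\right\rfloor\right\}\quad\text{and}\quad
r=\left\lfloor\frac{\ln d}{\ln q}\right\rfloor\geq1. \]
Then $\eps\leq q^{-9q}$ and $q^r\leq d$. Pad the matrices of Theorem \ref{lower} with zero rows and columns.
This gives $\eps^2\mu^*(d,\eps)\geq cqr$.
If $q=d$, then $qr=d$. Otherwise $q\geq ck/\ln k$ and $r\geq\ln d/(2\ln k)$, as required.
For the last statement use Theorem \ref{lower} with $q=d$ and $r=1$.
\end{proof}

\section{Some applications}\label{secapp}

Many models of random graphs come with a good upper bound on the probability that given edges are present,
and with little else. Theorem \ref{upper} converts such a bound into spectral information.
Let $G$ be a connected graph on $N\geq2$ vertices, let $L_G$ be its Laplacian, and let $R$ be the largest
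effective resistance of an edge of $G$. For the complete graph, $R=2/N$.

\begin{prop}\label{laplace}
Let $\gamma\in(0,1]$, and let $H$ be a random spanning subgraph of $G$ that contains each set $S$ of edges
with probability at most $\gamma^{|S|}$. For $0<\eps\leq1$, we have $L_H\preceq(1+\eps)\gamma L_G$
with probability at least
\[ 1-\exp\left(C\ln N\ln^2(e/\eps)-c\,\eps^2\gamma/R\right). \]
\end{prop}

\begin{proof}
Work on the orthogonal complement of the constant vectors, where $L_G$ is invertible.
For an edge $f$ with Laplacian $L_f$, the norm of $L_G^{-1/2}L_fL_G^{-1/2}$ is the effective resistance of $f$.
The matrices $A_f=R^{-1}L_G^{-1/2}L_fL_G^{-1/2}$ and the indicators of the edges of $H$ form an
$(N-1,\gamma/R)$-system. Apply Theorem \ref{upper}.
\end{proof}

As an example, keep each edge of $G$ independently with probability $p>0$, and condition on avoiding a
finite family $\mathcal{B}$ of events. Each event is determined by a specified set of edges,
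and need not be monotone. Write $B\sim B'$ if $B\neq B'$ and their sets of edges intersect.

\begin{prop}
Let $0<\eps\leq1$ and $(1+\eps)p\leq1$. Suppose that there are numbers $x_B\in[0,1)$ such that,
for every $B\in\mathcal{B}$ and every edge $f$,
\[ \Prob[B]\leq x_B\prod_{B'\sim B}(1-x_{B'})\quad\text{and}\quad
\prod_{B'\text{ involves }f}(1-x_{B'})\geq\frac1{1+\eps}. \]
Then the conditioned graph $H$ satisfies $L_H\preceq(1+\eps)^2pL_G$ with probability at least
$1-\exp\left(C\ln N\ln^2(e/\eps)-c\,\eps^2p/R\right)$.
\end{prop}

\begin{proof}
The first assumption is that of the Lov\'asz Local Lemma. Under it, conditioning multiplies the
probability of an event determined by a set $S$ of edges by at most $\prod_B(1-x_B)^{-1}$,
where $B$ runs over the events that involve an edge of $S$ (see Haeupler et al. \cite{HSS}).
By the second assumption this product is at most $(1+\eps)^{|S|}$.
So Proposition \ref{laplace} applies with $\gamma=(1+\eps)p$.
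\end{proof}

\end{document}
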